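# A Short Proof of the Reduction Theorem for a Class of Generalized Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized semi-infinite programming problem is studied whose lower level problems maximize concave quadratic functions over parameter-dependent polyhedra. Under a constraint qualification for the lower level and boundedness assumptions on the data, Levitin and Tichatschke showed that it is equivalent to a finite problem whose only nonconvex terms are bilinear on explicit boxes. We give a short proof of this theorem with the same assumptions and constants. The existence, the sign and the size of the multipliers all follow from one supergradient inequality. No duality theorem of quadratic programming and no formula for the dual function are needed.

**Key words:** Lagrange multipliers, Nonconvex optimization, Optimal value function, Quadratic programming problem, Semi-infinite optimization

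## 1. Introduction

Semi-infinite programming is surveyed in Hettich and Kortanek (1993). In *generalized* semi-infinite problems the index sets move with the decision variable, and a common way to obtain a finite problem is to dualize the lower level. This is done in Levitin and Tichatschke (1998), hereafter LT, for quadratic lower levels. For convex lower levels see Levitin (1998) and Diehl et al. (2013).

For quadratic minmax problems, Cipolla et al. (2026, Lemma 2.1 and Proposition 2.2) derive such a reformulation quickly from the Karush–Kuhn–Tucker conditions, but without bounds on the multipliers. A branch-and-bound method based on convex envelopes needs these bounds. Lefebvre et al. (2025) compute them for particular uncertainty sets, and most of the work in LT goes into obtaining them in general.

We consider the problem of LT:

$$c_0(x)+m_0(x)\to\min,\quad x\in Q:=\{x\in\mathcal X:\ c_i(x)+m_i(x)\leqslant 0\ \ (i\in I)\}, \tag{1.1}$$

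where, for $i\in I':=\{0\}\cup I$,

$$m_i(x):=\sup\{h_i(x,u):u\in D_i(x)\},\qquad h_i(x,u):=\tfrac12\langle G_iu,u\rangle+\langle \ell_i+H_ix,u\rangle, \tag{1.2}$$

$$D_i(x):=\{u\in\mathbf Z_i:\ \langle p_{is},u\rangle+q_{is}(x)\leqslant0\ (s\in S_{i1}),\ \ \langle p_{is},u\rangle+q_{is}(x)=0\ (s\in S_{i2})\}. \tag{1.3}$$

The data are as follows:

- $\mathbf X$ and $\mathbf Z_i$ are Euclidean spaces, and $\mathcal X\subset\mathbf X$;
- $I$ and $S_i:=S_{i1}\cup S_{i2}$ are finite index sets;
- $G_i:\mathbf Z_i\to\mathbf Z_i$ is symmetric and negative semi-definite, and $H_i:\mathbf X\to\mathbf Z_i$ is linear;
- $\ell_i,p_{is}\in\mathbf Z_i$, and $c_i,q_{is}$ are real functions on $\mathbf X$.

The main result of LT, their Theorem 4.1, states that under Assumptions A–D below this problem is equivalent to the finite problem (4.1)–(4.5). Their proof invokes the duality theorem of quadratic programming, estimates $\|\sum_s y_{s}p_{is}\|$ from below, computes the dual function, and shows that it grows quadratically.

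Our proof stays on the primal side. Regard the optimal value of a lower level problem as a function $F$ of the right-hand side. A feasible point gives an explicit lower bound for $F$. A supergradient $y$ gives an affine upper bound. Comparing the two at a negative multiple of $y$ produces exactly the constants of LT. Apart from linear algebra, we use only the following fact (Rockafellar, 1970, Theorem 23.4):

> *If $F:\mathbb R^n\to\mathbb R$ is concave and $v\in\mathbb R^n$, then there is a vector $y$ with $F(w)\leqslant F(v)+\langle y,w-v\rangle$ for all $w\in\mathbb R^n$.*

The ideas involved are classical. Multipliers are identified with subgradients of the optimal value function in Rockafellar (1970, Section 29). They are bounded by means of a Slater point in Nedić and Ozdaglar (2009), among others, and by means of perturbed right-hand sides in Devolder et al. (2012) and Lan and Monteiro (2013). Our Proposition 2.1 is a primal version of Proposition 2.1 of LT and combines the same two vectors. The contribution here is the shorter route to the theorem of LT with its exact constants.

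Section 2 fixes the assumptions and constants. In Section 3 the bounded multipliers are constructed, and in Section 4 the theorem is deduced.

## 2. Notations, assumptions and constants

We write $\|\cdot\|$ for the Euclidean norm and $|w|:=\max_s|w_s|$. A maximum over the empty set is zero. For $u\in\mathbf Z_i$ and $w,w'\in\mathbb R^{S_i}$ let

$$A_iu:=\{\langle p_{is},u\rangle\}_{s\in S_i},\qquad q_i(x):=\{q_{is}(x)\}_{s\in S_i},$$

$$w\preceq w'\ :\Longleftrightarrow\ w_s\leqslant w'_s\ \ (s\in S_{i1}),\quad w_s=w'_s\ \ (s\in S_{i2}).$$

Thus $D_i(x)=\{u:A_iu\preceq-q_i(x)\}$. With $\mathcal Y_i:=\{y\in\mathbb R^{S_i}:y_s\geqslant0\ (s\in S_{i1})\}$ we have

$$\langle y,w\rangle\leqslant\langle y,w'\rangle\quad\text{if } y\in\mathcal Y_i,\ w\preceq w'. \tag{2.1}$$

The assumptions are those of LT, and $i$ runs through $I'$.

ASSUMPTION A. The set $\mathcal X$ is closed and convex. The functions $c_i$ and $-q_{is}$ $(s\in S_{i1})$ are continuous on $\mathbf X$ and convex on $\mathcal X$. The functions $q_{is}$ $(s\in S_{i2})$ are affine.

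ASSUMPTION B. There are $\theta_i>0$, $\zeta_i>0$ and $\tilde z_i\in\mathbf Z_i$ such that:

(i) every system $\langle p_{is},e\rangle=w_s$ $(s\in S_{i2})$ has a solution with $\|e\|\leqslant\theta_i\max_{s\in S_{i2}}|w_s|$;

(ii) $\langle p_{is},\tilde z_i\rangle\leqslant-\zeta_i$ for $s\in S_{i1}$, and $\langle p_{is},\tilde z_i\rangle=0$ for $s\in S_{i2}$.

(The minus sign in (ii) is missing in the statement in LT, but is used in their proof.)

ASSUMPTION C. There is a point $\tilde x\in Q$ with $\tilde\mu:=c_0(\tilde x)+m_0(\tilde x)<+\infty$, and the set $Q_{\tilde x}:=\{x\in Q:c_0(x)+m_0(x)\leqslant\tilde\mu\}$ is bounded.

ASSUMPTION D. There are numbers $\underline u_i$, $M_i>0$, $\underline v_{is}$, $\bar v_{is}$ such that, for all $x\in\mathcal X$,

$$c_i(x)\geqslant\underline u_i,\qquad\|\ell_i+H_ix\|\leqslant M_i,\qquad\underline v_{is}\leqslant-q_{is}(x)\leqslant\bar v_{is}\quad(s\in S_i).$$

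Put $\rho_i:=\max_{s\in S_{i1}}\|p_{is}\|$ and $\kappa_i:=\zeta_i\left[\zeta_i\theta_i+(1+\theta_i\rho_i)\|\tilde z_i\|\right]^{-1}$.

PROPOSITION 2.1. *Under Assumption B, for each $w\in\mathbb R^{S_i}$ there is a vector $u$ with $A_iu\preceq w$ and $\|u\|\leqslant|w|/\kappa_i$.*

*Proof.* Take $e$ from B(i) and set $u:=e+\zeta_i^{-1}(1+\theta_i\rho_i)|w|\,\tilde z_i$. The equations and the norm bound are immediate. For $s\in S_{i1}$,

$$\langle p_{is},u\rangle\leqslant\theta_i\rho_i|w|-(1+\theta_i\rho_i)|w|=-|w|\leqslant w_s.\qquad\square$$

In particular $m_i(x)>-\infty$ for all $x$, so $\tilde\mu$ is a real number.

Let $\hat G_i$ be the restriction of $G_i$ to its range $(\ker G_i)^\perp$, where it is invertible. Let $\gamma_i:=\|G_i\|^{-1}$, which is the least eigenvalue of $-\hat G_i^{-1}$. If $G_i=0$, any $\gamma_i>0$ may be taken. In both cases $\langle G_iu,u\rangle\geqslant-\|u\|^2/\gamma_i$. The remaining constants of LT are

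$$V_i:=\sum_{s\in S_i}\max\{|\underline v_{is}|,|\bar v_{is}|\},\qquad\xi_i:=\tfrac12\gamma_i\kappa_i^2,\qquad\eta_i:=\gamma_i\kappa_iM_i+V_i,$$

$$\tau_0:=\tilde\mu-\underline u_0,\qquad\tau_i:=-\underline u_i\quad(i\in I),$$

$$N_i:=(2\xi_i)^{-1}\left(\eta_i+\left[\eta_i^2+4\xi_i\max\{\tau_i,0\}\right]^{1/2}\right).$$

Thus $N_i$ is the larger root of $\xi_it^2-\eta_it=\max\{\tau_i,0\}$. Finally, let

$$P_i(N_i):=\{y\in\mathcal Y_i:|y|\leqslant N_i\}.$$

## 3. Existence of multipliers in the boxes $P_i(N_i)$

THEOREM 3.1. *Let Assumptions B–D hold, and let $i\in I'$, $x\in\mathcal X$ satisfy $m_i(x)\leqslant\tau_i$. Put $v:=-q_i(x)$. Then there are $y\in P_i(N_i)$ and $z\in\mathbf Z_i$ with*

$$\ell_i+H_ix-A_i^Ty=G_iz,\qquad\langle y,v\rangle-\tfrac12\langle G_iz,z\rangle\leqslant m_i(x). \tag{3.1}$$

*Proof.* We drop the index $i$ and write $b:=\ell+Hx$, $h:=h(x,\cdot)$, $m:=m(x)$. Define

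$$F(w):=\sup\{h(u):Au\preceq w\},\qquad w\in\mathbb R^S,$$

so that $F(v)=m$. Since $h(u)\geqslant-\|u\|^2/(2\gamma)-M\|u\|$, Proposition 2.1 gives

$$F(w)\geqslant-\frac{|w|^2}{2\gamma\kappa^2}-\frac{M|w|}{\kappa}\qquad\forall w. \tag{3.2}$$

The function $F$ is concave, because $h$ is concave and the relation $Au\preceq w$ is preserved by convex combinations of pairs $(u,w)$. It is finite everywhere, by (3.2) and $F(w)+F(2v-w)\leqslant2m$. Hence there is a vector $y$ with

$$F(w)\leqslant m+\langle y,w-v\rangle\qquad\forall w. \tag{3.3}$$

We make three choices of $w$.

(a) Let $w$ be $v$ plus the $s$th unit vector, where $s\in S_1$. This relaxes a constraint, so $m\leqslant F(w)\leqslant m+y_s$. Therefore $y\in\mathcal Y$.

(b) Let $w=-2\xi y=-\gamma\kappa^2y$. Using $\|y\|\geqslant|y|$ and $|\langle y,v\rangle|\leqslant V|y|$, we obtain from (3.2) and (3.3)

$$-\xi|y|^2-\gamma\kappa M|y|\ \leqslant\ F(-2\xi y)\ \leqslant\ m-2\xi|y|^2+V|y|.$$

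Thus $\xi|y|^2-\eta|y|\leqslant m\leqslant\tau$, and so $|y|\leqslant N$.

(c) Let $w=Au$, with $u$ arbitrary. As $h(u)\leqslant F(Au)$, we get

$$\tfrac12\langle Gu,u\rangle+\langle b-A^Ty,u\rangle+\langle y,v\rangle\leqslant m\qquad\forall u. \tag{3.4}$$

On $\ker G$ the left-hand side is affine and bounded above. Hence $b-A^Ty$ is orthogonal to $\ker G$, that is, $b-A^Ty=Gz$ for some $z$. Inserting $u=-z$ in (3.4) completes (3.1). □

REMARK 3.1. The same estimate covers *every* optimal solution of the dual problem, as in Theorem 3.1 of LT. The dual problem minimizes over $y\in\mathcal Y$ the supremum in $u$ of the left-hand side of (3.4). Its optimal value is at most $m$, so each optimal $y$ satisfies (3.4). By (2.1), such a $y$ also satisfies (3.3), and step (b) applies to it.

## 4. The reduced problem and its convex estimates

For $i\in I'$ put $r_i:=\ell_i+H_ix-A_i^Ty_i$ and, when $r_i$ lies in the range of $G_i$,

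$$\Phi_i:=c_i(x)-\tfrac12\langle\hat G_i^{-1}r_i,r_i\rangle+\langle y_i,v_i\rangle.$$

The *reduced problem* of LT, in the variables $x$ and $y_i,z_i,v_i$ $(i\in I')$, is

$$\Phi_0\to\min \tag{4.1}$$

s.t.

$$x\in\mathcal X,\quad y_i\in P_i(N_i),\quad z_i\in\mathbf Z_i,\quad v_i\in[\underline v_i,\bar v_i]\qquad(i\in I'), \tag{4.2}$$

$$r_i=G_iz_i\qquad(i\in I'), \tag{4.3}$$

$$\Phi_i\leqslant0\qquad(i\in I), \tag{4.4}$$

$$-q_i(x)\preceq v_i\qquad(i\in I'). \tag{4.5}$$

Under (4.3) the vector $\hat G_i^{-1}r_i-z_i$ lies in $\ker G_i$ and is therefore orthogonal to $r_i$. Hence

$$\Phi_i=c_i(x)-\tfrac12\langle G_iz_i,z_i\rangle+\langle y_i,v_i\rangle. \tag{4.6}$$

THEOREM 4.1 (Levitin and Tichatschke). *Under Assumptions A–D, Problems (1.1)–(1.3) and (4.1)–(4.5) are equivalent. More precisely:*

*(i) every feasible point $\{x,y,z,v\}$ of the reduced problem satisfies $x\in Q$ and $c_0(x)+m_0(x)\leqslant\Phi_0$;*

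*(ii) every $x\in Q_{\tilde x}$ extends to a feasible point of the reduced problem with $\Phi_0=c_0(x)+m_0(x)$;*

*(iii) both problems have the same optimal value $\mu^*$, and the optimal solutions of (1.1)–(1.3) are exactly the $x$-components of the optimal solutions of (4.1)–(4.5).*

*Proof.* (i) Let $i\in I'$ and $u\in D_i(x)$. Then $A_iu\preceq v_i$ by (4.5). From (4.3) and (2.1),

$$h_i(x,u)=\tfrac12\langle G_i(u+z_i),u+z_i\rangle-\tfrac12\langle G_iz_i,z_i\rangle+\langle y_i,A_iu\rangle\leqslant-\tfrac12\langle G_iz_i,z_i\rangle+\langle y_i,v_i\rangle.$$

In view of (4.6) this means $c_i(x)+m_i(x)\leqslant\Phi_i$, and (4.4) gives $x\in Q$.

(ii) For $x\in Q_{\tilde x}$, Assumption D yields $m_i(x)\leqslant\tau_i$ for all $i\in I'$. Put $v_i:=-q_i(x)$ and take $y_i,z_i$ from Theorem 3.1. Then (4.2), (4.3) and (4.5) hold, and $\Phi_i\leqslant c_i(x)+m_i(x)$ by (3.1) and (4.6). So (4.4) holds as well, and (i) gives equality for $i=0$.

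(iii) Restricting (1.1) to $Q_{\tilde x}$ changes neither its optimal value nor its optimal set. Now apply (i) and (ii). □

The proof uses neither Assumption A nor the boundedness of $Q_{\tilde x}$. It needs Assumption D only at points of $Q_{\tilde x}$, so the weakened form of that assumption mentioned in LT is covered too.

Assumption A enters when the reduced problem is solved approximately. LT refer to other work for the finiteness of this step, so we add a direct argument for a uniform partition. As in LT, a point satisfying (4.2), (4.3) and (4.5) is called an *approximate global minimum of exactness $\varepsilon$* if $\Phi_i\leqslant\varepsilon$ $(i\in I)$ and $\Phi_0\leqslant\mu^*+\varepsilon$.

COROLLARY 4.1. *Under Assumptions A–D, for each $\varepsilon>0$ an approximate global minimum of exactness $\varepsilon$ is obtained by solving finitely many convex problems to within $\varepsilon/2$ of their optimal values.*

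*Proof.* Choose $\delta>0$ with $4\delta V_i\leqslant\varepsilon$ for all $i\in I'$. Divide $\prod_iP_i(N_i)$ into finitely many boxes with edges of length at most $\delta$. For each box, restrict $y$ to it and replace every product $y_{is}v_{is}$ in (4.6) by its convex envelope on the corresponding rectangle $[a,a']\times[\underline v_{is},\bar v_{is}]$. By Assumption A the resulting problems are convex.

On such a rectangle, $y_{is}v_{is}-(y_{is}-a)(v_{is}-\underline v_{is})$ is an affine minorant of the product, with error at most $\delta(\bar v_{is}-\underline v_{is})$. So the replacement lowers $\Phi_i$ by an amount between $0$ and $2\delta V_i\leqslant\varepsilon/2$. Consequently, the least optimal value of the convex problems is at most $\mu^*$. It is finite, since $\Phi_0\geqslant\underline u_0-N_0V_0$.

Among the computed points, take one with the smallest relaxed objective value. That value is at most $\mu^*+\varepsilon/2$. Hence this point satisfies $\Phi_0\leqslant\mu^*+\varepsilon$ and $\Phi_i\leqslant\varepsilon/2$ $(i\in I)$. □
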